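# Burst timing determines the global dynamics of analytic neural mass models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cortical activity is often summarised by a binary record that marks when the power in one channel exceeds a threshold. We prove that the law of this record can determine the multidimensional dynamics behind it. We consider stationary models with real-analytic drift and nondegenerate additive noise, in which power is a weighted sum of squared population amplitudes. If the weights, in units of the noise, are nonzero and distinct, the record determines the number of populations, the weights and the joint law of all amplitudes. For a microcircuit with tanh coupling, nonzero self-connections and no isolated population, it also determines every frequency and connection strength, up to relabelling and sign symmetries. One threshold and one noise level suffice. No weak coupling, adiabatic or gradient assumption is made. We also allow unknown state-dependent noise. On a complete, simply connected analytic state space of dimension at least two, visits to a generic bounded analytic region with connected boundary determine both drift and noise, among such models of no larger dimension. These are uniqueness theorems: they use the full law of the record and give no rates of estimation.

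# Introduction

A cortical column contains several interacting neuronal populations, whose activity reaches an electrode as a single mixture. Neural mass models describe these populations and their synaptic connections [1,2]. During beta bursts or intermittent epileptic activity, the mixture is often reduced further, to the times spent in states of high and low power.

Cooray, Rosch and Friston proposed that such dwell times could be used to infer connectivity [3]. They averaged a weakly coupled microcircuit over its phases, and then over ellipsoids of constant power, to obtain a one-dimensional gradient flow. They fitted this flow to simulated mean exit times at several noise levels. Their reduction merges the populations and, at first order, retains only self-connections. It therefore leaves open how much of the original circuit is encoded in the timing of its transitions.

Earlier results give little reason for optimism. Many parameters of population models are poorly constrained by EEG spectra [4], although the noiseless Jansen–Rit model is locally identifiable [5]. Exit and excursion times can determine a one-dimensional diffusion, through inverse spectral theory [6,7]. For finite-state Markov models, however, even the complete law of a binary record generally leaves continuous families of equivalent models [8,9].

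Positive results in higher dimensions use richer data. These include measurements resolved in space on or outside a boundary [10,11], and invertible observations of the hidden state [12]. Closest in spirit is Belishev's reconstruction of suitably asymmetric manifolds from a unitary copy of their minimal Laplacian [13]. That construction uses the symmetry of the operator, which directed connections destroy.

In what follows, we show that one binary signal can determine a nonlinear, irreversible diffusion in any dimension. The difficulty is that the record never shows where the threshold surface was crossed. We overcome this using the focal points of the surface. For the power threshold, the unequal axes of the ellipsoid separate the populations.

# Methods

This section states the results. Complete proofs are given in the Appendix. The argument has the following steps:

- Regard two models with the same record as one diffusion on two disjoint spaces. Equality of the records becomes an orthogonality relation.
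- Expand this relation in a boundary layer at the threshold surface.
- Continue it analytically along the normals to the surface, past their focal points. This recovers the lengths of all normals through the hidden state.
- Read the population amplitudes from these lengths.
- Use commutators to recover the phases, and then the whole drift.

The boundary expansion adapts the Riccati factorisation of Lee and Uhlmann [10]. The change of phase at a focal point is familiar from semiclassical analysis [14]. Commutators of the generator with an observation come from nonlinear filtering [15].

## Equations of motion

Let $z_j$ be the complex variable whose real and imaginary parts are the potential and scaled current of population $j$. We add noise to the microcircuit of [3], before any averaging:

$$dz_i=\Big\{-\mathrm i\omega_i z_i+\mathrm i\omega_i\sum_{j=1}^n g_{ij}\big[\varepsilon\tanh(\operatorname{Re}z_j)+\mu P(\operatorname{Im}z_j)\big]\Big\}dt+\sigma_i\,dW_i. \qquad \text{Eq. 1}$$

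Here $\omega_i,\sigma_i>0$, the function $P$ is odd and real-analytic, and the $W_i$ are independent standard planar Brownian motions. Neither $\varepsilon$ nor $\mu$ has to be small. Eq. 1 is a special case of

$$dz_i=\Big\{H_i(z_i)+\mathrm i\sum_{j\ne i}K_{ij}(z_j)\Big\}dt+\sigma_i\,dW_i, \qquad \text{Eq. 2}$$

where $H_i:\mathbb C\to\mathbb C$ and $K_{ij}:\mathbb C\to\mathbb R$ are real-analytic. From now on, analytic means real-analytic.

**Every model below is assumed to be nonexplosive and to run in a stationary probability distribution.** For Eq. 1, this is possible if $P(p)-p$ is bounded, the $\omega_i$ are distinct, all $g_{ii}<0$ and $\mu>0$ is small. The drift is then a bounded perturbation of a stable linear field.

## Amplitude envelope and the burst record

As in [3], the power in a channel with lead field $(a_i)$ is taken to be $\sum a_i^2|z_i|^2$. The *record* indicates, at each time, whether this power is below a threshold $\theta>0$. Its *law* is the collection of its finite-dimensional distributions. By ergodicity, one infinitely long record determines this law.

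In the variables $x_i=z_i/\sigma_i$, the model and the region of low power take the form

$$dX=b(X)\,dt+dW,\qquad D=\Big\{x:\sum_{i=1}^n\alpha_i|x_i|^2<1\Big\}, \qquad \text{Eq. 3}$$

with weights $\alpha_i=a_i^2\sigma_i^2/\theta$.

An *ellipsoidal model* is any system of this form with analytic $b$, blocks $x_i\in\mathbb R^{m_i}$ and weights $\alpha_1>\dots>\alpha_n>0$. Any constant nondegenerate noise and any positive definite quadratic power can be put in this form by a linear change of variables. Eq. 2 gives $m_i=2$ when its weights are nonzero and distinct. Populations with equal weights would form one block. The *amplitudes*, in units of the noise, are $R_i=|x_i|$.

## Recovery of the amplitude dynamics

**Theorem 1.** *Two ellipsoidal models have the same record law if and only if they have the same $n$, $\alpha_i$ and $m_i$, and their amplitude processes $(R_1(t),\dots,R_n(t))_{t\ge0}$ have the same law.*

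The amplitudes need not be Markov. They are Markov in phase-averaged models, where $m_i=2$ and $x_i\cdot b_i(x)=R_if_i(R)$ for some field $f$. In that case,

$$dR_i=\Big(f_i(R)+\frac1{2R_i}\Big)dt+dB_i, \qquad \text{Eq. 4}$$

with independent Brownian motions $B_i$.

**Corollary.** *For ellipsoidal models of this kind, the record law determines $f$ on the whole positive orthant. Moreover, $f$ is a gradient if and only if the record law is invariant under time reversal.*

The record thus determines all stable amplitude states and their basins, including different states of equal power. It also decides whether a potential landscape exists.

## Recovery of the connectivity

Call a connection $K_{ij}$ *informative* if its Taylor series at zero has a nonzero homogeneous term of odd degree at least three. In Eq. 1, this holds whenever $\varepsilon g_{ij}\ne0$.

**Theorem 2.** *Consider Eq. 2 with nonzero, distinct weights. Suppose that every population sends or receives an informative connection to or from another population.*

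*(a) Any ellipsoidal model with the same record law has the same drift $b$, up to a rotation or reflection of each plane $x_i$.*

*(b) Suppose that both models have the form of Eq. 1, with nonzero, distinct weights, $\varepsilon\ne0$ and all $g_{ii}\ne0$. Label populations by decreasing weight. Then the models have the same $\omega_i$, $\sigma_i$ and $a_i^2/\theta$, and the same function $\mu P/\varepsilon$. Their connections satisfy*

$$\varepsilon' g'_{ij}=s_is_j\,\varepsilon g_{ij}\qquad\text{for some } s_i\in\{-1,1\}.$$

In part (a), the competing model may have any dimension and any analytic drift. The signs in part (b) cannot be recovered, because replacing $z_i$ by $-z_i$ leaves the power unchanged.

## State-dependent noise and general thresholds

An elliptic diffusion has generator $L=\frac12\Delta+b\cdot\nabla$ in the Riemannian metric given by its inverse noise covariance. An *analytic model* consists of:

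- a connected, complete analytic Riemannian manifold $M$;
- an analytic vector field $b$, satisfying the standing assumption of stationarity;
- an open set $D$ lying on one side of its boundary $\Sigma$, a nonempty compact analytic hypersurface.

Its record is $1_D(X_t)$.

**Theorem 3.** *Let $M$ be as above, simply connected and of dimension $N\ge2$. Among bounded regions $D$ with connected analytic boundary, there is an open dense set, in the $C^\infty$ topology on boundaries, with the following property for every admissible drift $b$.*

*Let $(M',b',D')$ be an analytic model with the same record law, with $M'$ simply connected, $\partial D'$ connected and $\dim M'\le N$. Then there is an isometry $\Phi:M\to M'$ such that $\Phi_*b=b'$ and $\Phi(D)=D'$.*

Some restriction on dimension is necessary, since independent unobserved variables can be added to a model.

## Discussion

Under the stated hypotheses, the timing of transitions contains the whole circuit. This supports the programme of [3], and extends it to cross-connections, strong coupling and dynamics without a potential. It also contrasts with finite-state models, where the same type of observation is ambiguous [8,9].

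The results have limits. They use joint statistics of all orders, including very brief crossings, and do not show that mean exit times alone suffice. The proof uses analytic continuation and gives no stability estimate. Noise must act on both potential and current, and the quadratic power is treated as the exact quantity being thresholded.

The structural hypotheses cannot simply be removed. A population with zero weight and no outputs is invisible. So is the frequency of an isolated population with rotationally symmetric dynamics. Natural next questions concern noise acting only on currents, silent populations that drive visible ones, and the accuracy attainable from finite records.

## Appendix

Besides standard elliptic and diffusion theory, we use three published facts.

1. Solutions of a linear parabolic equation with analytic coefficients are analytic in space, with Cauchy estimates that are locally uniform in space and time [16].
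2. Call a function *tame* if it vanishes outside a compact set and is globally subanalytic on compact cubes of analytic charts. A tame function is analytic outside a closed subanalytic null set, and its derivatives are tame. Discrete globally subanalytic sets are finite. The finite fibres of a globally subanalytic map have bounded cardinality [17].
3. An isometry between connected open subsets of complete, simply connected analytic Riemannian manifolds extends to a global isometry [18, Chapter VI, Section 6].

### A1. Shared functions

Take two analytic models with the same record law, and regard them as one diffusion on $M\sqcup M'$. A function on this union is a pair of functions. Unless the models are being compared, $L$, $\Sigma$, $\chi=1_D$ and the stationary measure $\pi=\rho\,dx$ refer to the union. Each component has mass one, and $\rho$ is positive and analytic.

The transition operators $T_t$ form a strongly continuous contraction semigroup on $L^2(\pi)$. Its generator acts as $L$, and its domain contains $C_c^\infty$ and lies in $H^2_{\rm loc}$. The same holds for the adjoint $L^*$, which generates the time-reversed diffusion with drift $-b+\nabla\log\rho$.

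Let $\mathcal M$ be the smallest closed subspace that contains $(1,1)$ and is invariant under $\chi$ and all $T_t$. Then $\mathcal N=\mathcal M^\perp$ is invariant under $\chi$ and all $T_t^*$. By the Markov property, equality of the record laws gives

$$(1,-1)\in\mathcal N. \qquad \text{Eq. A1}$$

Let $\mathcal M_0$ be spanned by the functions $\int\eta(t)T_tu\,dt$, with $u\in\mathcal M$ and $\eta\in C_c^\infty(0,\infty)$. It is dense in $\mathcal M$ and invariant under $L$. By fact 1, it consists of analytic functions. Define $\mathcal N_0$ in the same way from $T_t^*$.

Call a set *shared* if multiplication by its indicator commutes with the orthogonal projection onto $\mathcal M$. Shared sets form a complete σ-algebra. Call a function shared if it is measurable for this σ-algebra.

**Lemma 1.**

*(a) If $(\phi,\phi')$ is a shared function, possibly vector-valued, then $\phi(X_t)$ and $\phi'(X'_t)$ have the same finite-dimensional distributions.*

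*(b) A bounded real function $\phi$ is shared if $\int\phi uv\,d\pi=0$ for all $u\in\mathcal M_0$ and $v\in\mathcal N_0$.*

*(c) If real functions $\phi,\psi$ are shared and differentiable almost everywhere, then $\nabla\phi\cdot\nabla\psi$ is shared.*

*(d) Let $Z$ be open, and suppose $1_Z$ is a bounded pointwise limit of shared functions in $C_c^\infty(Z)$. Then $\mathcal M_Z=\mathcal M\cap C_c^\infty(Z)$ is invariant under $L$. A smooth real function on $Z$, extended by zero, is shared if and only if multiplication by it preserves $\mathcal M_Z$.*

*Proof.* For bounded shared $\phi_j$, the function $\phi_0T_{t_1}\phi_1\cdots T_{t_l}\phi_l$ lies in $\mathcal M$. Eq. A1 gives (a).

In (b), multiplication by $\phi$ is self-adjoint and preserves $\mathcal M$. It therefore commutes with the projection, as do its spectral projections.

For (c), the contractions $e^{-\mathrm i\phi/\sqrt t}\,T_t\,e^{\mathrm i\phi/\sqrt t}$ preserve the complexification of $\mathcal M$. For $u\in C_c$, at each point where $\phi$ is differentiable,

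$$\mathbb E_x\big[e^{\mathrm i(\phi(X_t)-\phi(x))/\sqrt t}u(X_t)\big]\longrightarrow e^{-|\nabla\phi(x)|^2/2}u(x)\qquad(t\to0).$$

Bounded convergence and density give strong convergence on $L^2(\pi)$. Thus $|\nabla\phi|^2$ is shared, and polarisation gives (c).

In (d), invariance under $L$ and under smooth shared functions is immediate. Conversely, suppose $\phi$ preserves $\mathcal M_Z$. Polynomial approximation on the support of $u\in\mathcal M_Z$ gives $\psi(\phi)u\in\mathcal M$ for bounded continuous $\psi$. Applying the cut-offs to $\mathcal M_0$ shows that $\mathcal M_Z$ is dense in $1_Z\mathcal M$. Hence $1_Z\psi(\phi)$ is shared. ∎

### A2. Expansion at the threshold surface

Let $\nu$ be the outward unit normal, and put $E(r,y)=\exp_y(r\nu(y))$ for $r\in\mathbb R$ and $y\in\Sigma$. Let $J(r,y)$ be the signed Jacobian of $E$, with $J(0,y)=1$. Define

$$\beta(r,y)=\int_0^r b(E(t,y))\cdot\partial_tE(t,y)\,dt.$$

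In a collar of $\Sigma$, use $(r,y)$ as coordinates and set

$$\tilde u=J^{1/2}e^{\beta}u,\qquad \hat v=J^{1/2}e^{-\beta}\rho v.$$

Then $uv\,d\pi=\tilde u\hat v\,dr\,dy$. The substitution removes the first derivative in $r$, so that

$$\widetilde{2Lu}=(\partial_r^2+A(r))\tilde u. \qquad \text{Eq. A2}$$

Here $A(r)$ is a second-order elliptic operator on $\Sigma$. Likewise, $2L^*$ acts on $\hat v$ as $\partial_r^2+A(r)^{\mathsf T}$, where the transpose is taken with respect to $dy$.

**Lemma 2.** *For $u\in\mathcal M_0$, $v\in\mathcal N_0$ and all sufficiently small $r,s$,*

$$G(r,s):=\int_\Sigma\tilde u(r,y)\,\hat v(s,y)\,dy=0.$$

*Proof.* Let $\mathcal W$ consist of the functions in $\mathcal M\cap\operatorname{Dom}L$ that are smooth up to $\Sigma$ from each side in a fixed collar. They are $C^1$ across $\Sigma$. Let $\mathcal V$ be the closure of their traces in $C^\infty(\Sigma)$. Define $\mathcal W^*$ and $\mathcal V^*$ from $\mathcal N$, $L^*$ and the traces of $\hat v$.

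*Step 1: the boundary layer.* Fix $w\in\mathcal W$, and write $w_0=\tilde w(0)$ and $w_1=\partial_r\tilde w(0)$. For large $k$, put

$$w^{[k]}=(k^2-2L)^{-1}\chi\,(k^2-2L)w.$$

These functions lie in $\mathcal M\cap\operatorname{Dom}L$ and are bounded in $L^2(\pi)$. They also lie in $\mathcal W$. Indeed, elliptic regularity controls all tangential derivatives, and Eq. A2 then controls normal derivatives on each side.

The difference $h=w^{[k]}-\chi w$ satisfies $(k^2-2L)h=0$ off $\Sigma$. The jumps of $\tilde h$ and $\partial_r\tilde h$ across $r=0$ are $w_0$ and $w_1$. We claim that

$$\tilde h\sim e^{-k|r|}\sum_{j\ge0}k^{-j}c_j^\pm(r,y)\qquad(\pm r\ge0), \qquad \text{Eq. A3}$$

with all one-sided derivatives, in a smaller collar. The coefficients are defined by $c_{-1}^\pm=0$, the transport equations

$$\pm2\partial_rc_j^\pm=(\partial_r^2+A)c_{j-1}^\pm,$$

and the following conditions at $r=0$:

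$$c_j^+-c_j^-=\delta_{j0}w_0,\qquad c_j^++c_j^-=\partial_r(c_{j-1}^+-c_{j-1}^-)-\delta_{j1}w_1.$$

To prove the claim, truncate at order $m$. Add a term $k^{-m}|r|c(y)$ to make the derivative jump exact. The difference $e$ from $\tilde h$ is locally $H^2$ and bounded in $L^2$. The one-sided derivatives of order $l$ of $(\partial_r^2+A-k^2)e$ are $O(k^{l+2-m})$.

Testing against $\zeta^2e$, where $\zeta$ cuts off between two nested collars, gives

$$\|e\|_{L^2(\text{inner})}\le Ck^{-1}\|e\|_{L^2(\text{outer})}+O(k^{-m}).$$

After $m$ repetitions, $\|e\|_{L^2}=O(k^{-m})$. The regularity estimates used above lose a power of $k$ that depends on the number of derivatives but not on $m$. Since $m$ is arbitrary, Eq. A3 follows.

*Step 2: first normal derivatives.* The trace of $w^{[k]}$ lies in the closed space $\mathcal V$. So does every coefficient $c_j^+(0)$ of its expansion. We have

$$c_0^+=\tfrac12w_0,\qquad c_1^+(0)=-\tfrac12w_1.$$

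Thus $\partial_r\tilde w(0)\in\mathcal V$ for every $w\in\mathcal W$.

*Step 3: higher normal derivatives.* Define a formal series of tangential differential operators $\Lambda=k+\sum_{j\ge1}k^{-j}\lambda_j(r)$ by $\Lambda^2-\partial_r\Lambda=k^2-A$. Explicitly,

$$2\lambda_1=-A,\qquad 2\lambda_{m+1}=\partial_r\lambda_m-\sum_{i+j=m}\lambda_i\lambda_j. \qquad \text{Eq. A4}$$

Then $\partial_r^2+A-k^2=(\partial_r-\Lambda)(\partial_r+\Lambda)$. On formal series with factor $e^{-kr}$, the operator $\partial_r-\Lambda$ has leading term $-2k$ and is injective. Hence $\partial_r+\Lambda$ annihilates the outer series in Eq. A3.

Apply Step 2 to $w^{[k]}\in\mathcal W$. The coefficient of $k^{-m}$ in its normal derivative shows that

$$c_{m+1}^+(0)+\sum_{i=1}^m\lambda_i(0)\,c_{m-i}^+(0)\in\mathcal V.$$

Suppose that $\lambda_1(0),\dots,\lambda_{m-1}(0)$ preserve $\mathcal V$. It follows that $\lambda_m(0)w_0\in\mathcal V$. By density in $C^\infty(\Sigma)$, the operator $\lambda_m(0)$ preserves $\mathcal V$. This proves invariance for every $m$.

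By Eq. A4, $\lambda_{m+1}$ equals $-2^{-m-1}\partial_r^mA$ plus a polynomial in lower derivatives of $A$. Thus every $\partial_r^mA(0)$ preserves $\mathcal V$. Now differentiate Eq. A2, use $L\mathcal M_0\subset\mathcal M_0$, and induct on $m$. This gives

$$\partial_r^m\tilde u(0)\in\mathcal V\qquad(u\in\mathcal M_0,\ m\ge0).$$

The same argument gives $\partial_r^m\hat v(0)\in\mathcal V^*$ for $v\in\mathcal N_0$.

*Step 4: orthogonality.* Let $F$ be the part of the complement of $D$ that lies outside a small collar. By Cauchy–Schwarz and stationarity,

$$\|1_FT_t\chi\|^2\le\sup_{x\in F}\mathbb P_x(X_t\in D)\le Ce^{-c/t},$$

since the path must cross half of a compact collar. Taking the Laplace transform shows that $\|1_Fw^{[k]}\|$ is exponentially small in $k$.

For $v\in\mathcal W^*$, Eq. A3 therefore gives

$$0=2k\int(1-\chi)w^{[k]}v\,d\pi\longrightarrow\int_\Sigma w_0\,\hat v(0)\,dy.$$

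Hence $\mathcal V\perp\mathcal V^*$. By Step 3, every Taylor coefficient of the analytic function $G$ vanishes at $(0,0)$. ∎

### A3. Continuation past focal points

The *normal lengths* of a point $x$ are the numbers $r$ with $E(r,y)=x$, counted once for each foot $y\in\Sigma$.

**Lemma 3.** *For every bounded interval $I$, the number $\Theta_I(x)$ of normal lengths in $I$ is a shared function.*

*Proof.* Fix $u\in\mathcal M_0$, $v\in\mathcal N_0$ and $r_0$ with $\bar I\subset(-r_0,r_0)$. The functions $J$, $\beta$, $u\circ E$ and $(\rho v)\circ E$ are analytic on $\mathbb R\times\Sigma$. They extend holomorphically in $r$ to a neighbourhood of $[-r_0,r_0]$, uniformly in $y$.

We first show that $J$ has no non-real zeros in a thinner neighbourhood. Write $J=\det Y$, where $Y$ is the matrix of normal Jacobi fields in a parallel orthonormal frame. For real $r$, the matrix $Y^{\mathsf T}Y'$ is symmetric, because it is so at $r=0$ and the Wronskian is constant. Uniqueness for the Jacobi equation and compactness give

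$$|Y(a)\xi|^2+|Y'(a)\xi|^2\ge c>0$$

for real $|a|\le r_0$ and complex unit vectors $\xi$.

Suppose that $Y(a+\mathrm i\eta)\xi=0$ with $\eta\ne0$. Then

$$Y(a)\xi=-\mathrm i\eta\,Y'(a)\xi+O(\eta^2).$$

The Hermitian product of $Y(a)\xi$ and $Y'(a)\xi$ is real. Its imaginary part therefore gives $|Y'(a)\xi|^2=O(|\eta|)$. This contradicts the lower bound when $\eta$ is small.

For small $\delta$, let

$$\Omega=\{|r|<\delta\}\cup\{|\operatorname{Re}r|<r_0,\ 0<\operatorname{Im}r<\delta\}.$$

This domain is simply connected, and $J$ does not vanish on it. Thus $J^{1/2}$ extends holomorphically to $\Omega$, and separately to its mirror image $\Omega^*$. By Lemma 2 and the identity theorem, $G=0$ on $\Omega\times\Omega^*$.

Set $s=\bar r$. The two square roots are conjugate, so their product is $|J(r,y)|$. As $r$ approaches the real axis, the factors $e^{\pm\beta}$ cancel. We obtain

$$\int_\Sigma|J(r,y)|\,(uv\rho)(E(r,y))\,dy=0\qquad(|r|<r_0). \qquad \text{Eq. A5}$$

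Integrate over $r\in I$. The area formula gives $\int\Theta_Iuv\,d\pi=0$. By Sard's theorem and fact 2, $\Theta_I$ is essentially bounded. Lemma 1(b) now applies. ∎

In particular, list the normal lengths in $[-r_0,r_0]$ in increasing order. The $j$-th entry, set to zero where it is undefined or the list is infinite, is shared and tame.

### A4. Amplitude envelope dynamics

*Proof of Theorem 1.* The record is a function of the amplitudes and weights, which gives one implication. Suppose now that the record laws agree.

The absolute normal lengths at $x$ are the critical values of $y\mapsto|x-y|$ on $\Sigma$. A critical point satisfies $x_i=(1+\lambda\alpha_i)y_i$ for some real $\lambda$. If every $x_i\neq0$, then each $y_i$ is parallel to $x_i$. The lengths are therefore those from the point $R\in\mathbb R^n$ to the ellipsoid in $\mathbb R^n$ with semi-axes $c_i=\alpha_i^{-1/2}$.

At $R=0$, the distance on this ellipsoid has exactly $2n$ critical points, $\pm c_ie_i$. They are nondegenerate because the axes are distinct. For small $R$, there are thus exactly $2n$ lengths, given by analytic functions

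$$\ell_i^\pm(R)=c_i\mp R_i+O(|R|^2).$$

Their difference is odd in $R_i$, so

$$\ell_i^--\ell_i^+=R_i\,(2+O(|R|)). \qquad \text{Eq. A6}$$

The largest absolute length, $d_{\max}(x)$, is shared by Lemma 3. It is continuous, with $d_{\max}(0)=c_n$ and $d_{\max}(x)^2\ge c_n^2+|x|^2$. By Lemma 1(a), its essential infimum $c_n$ is the same in both models. Hence the sets $\{d_{\max}<c_n+\delta\}$ are shared neighbourhoods that shrink to the two origins.

On these sets, the list of absolute lengths tends to $(c_1,c_1,\dots,c_n,c_n)$ as $\delta\to0$. Lemma 1(a) shows that $n$ and the weights agree.

By Eq. A6 and the inverse function theorem, $R$ is a function of the ordered list near the origin. This function is the same for both models. Thus $R$ is shared on a shared neighbourhood of the origins. Within it, $\{R_i<s\}$ has mass comparable to $s^{m_i}$ as $s\to0$. Hence the $m_i$ agree.

It remains to pass to all amplitudes. For $u\in\mathcal M_0$ and $v\in\mathcal N_0$, put

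$$\mathcal K(R)=\sum_{\text{both models}}\ \int_{\prod_i S^{m_i-1}}(uv\rho)(R_1\xi_1,\dots,R_n\xi_n)\,d\xi.$$

This function is analytic on $\mathbb R^n$. Testing against functions of $R$ supported near zero shows that it vanishes for all small positive $R$. It therefore vanishes everywhere. By polar coordinates and Lemma 1(b), $R$ is shared on the whole space. Lemma 1(a) completes the proof. ∎

*Proof of the Corollary.* Planar Brownian motion does not hit the origin. By Girsanov's theorem and localisation, the amplitudes stay positive. Itô's formula gives Eq. 4, whose drift is determined by the law of $R$. Theorem 1 therefore determines $f$.

The time reversal of an ellipsoidal model is another ellipsoidal model with the same weights. By Theorem 1, the record is reversible exactly when $R$ is reversible. A stationary, nonexplosive diffusion on the open orthant with unit noise is reversible exactly when its drift is a gradient. The term $(1/2R_i)_i$ is itself a gradient, which proves the claim. ∎

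### A5. From shared coordinates to the drift

**Lemma 4.** *Suppose that $M$ and $M'$ are simply connected and $\dim M'\le N=\dim M$. Let $\phi_1,\dots,\phi_l$ be shared tame functions. Assume that the first $N$ have independent differentials on a nonempty open subset of $M$.*

*Then there is an isometry $\Phi:M\to M'$ with $\Phi_*b=b'$. It matches all the $\phi_j$ on some nonempty open set where they are analytic and those $N$ differentials are independent.*

*Proof.* Let $O$ be the open set where all the functions are analytic and the matrix

$$\gamma^{ac}=\nabla\phi_a\cdot\nabla\phi_c\qquad(a,c\le N)$$

is invertible. It is shared by Lemma 1(c). It has positive mass in $M$, and therefore in $M'$. Thus $\dim M'=N$.

The map $\phi=(\phi_1,\dots,\phi_N)$ is a local diffeomorphism on $O$. Its fibres have bounded cardinality, by fact 2. Choose a value with a largest fibre. Over a small ball $B$ about this value, $\phi|_O$ is a trivial finite covering.

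The union $Z$ of its sheets is shared, so it has sheets in both manifolds. The functions $1_Z\zeta(\phi)$, with $\zeta\in C_c^\infty(B)$, supply the cut-offs required by Lemma 1(d).

Use $\phi$ as coordinates on every sheet, and sum over repeated indices. The metric coefficients $\gamma_{ac}$ are shared. If $\psi$ is smooth and shared on $Z$, so is

$$\partial_a\psi=\gamma_{ac}\,\nabla\phi_c\cdot\nabla\psi.$$

The coordinate formula for the Laplacian then shows that $\Delta\phi_a$ is shared. Since

$$[L,\phi_a]=\nabla\phi_a\cdot(\nabla+b)+\tfrac12\Delta\phi_a,$$

the operators $\mathcal D_a=\partial_a+b_a$ preserve $\mathcal M_Z$. Here $b_a$ are the covariant components of $b$.

Write $|\gamma|=\det(\gamma_{ac})$. By Lemma 1(d), the following multiplication operators are shared:

$$F_{ac}=[\mathcal D_a,\mathcal D_c]=\partial_ab_c-\partial_cb_a,$$

$$Q=\tfrac12|\gamma|^{-1/2}\mathcal D_a|\gamma|^{1/2}\gamma^{ac}\mathcal D_c-L=\tfrac12\big(|b|^2+\operatorname{div}b\big).$$

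The list $(\phi_1,\dots,\phi_l,\gamma,F,Q)$ has the same distribution on $Z\cap M$ as on $Z\cap M'$. Fix a sheet in $M$. Over almost every point of $B$, its list agrees with the list on some sheet in $M'$. One of the finitely many sheets agrees on a set of positive measure. By analyticity, it agrees over all of $B$.

Matching these two sheets gives a local isometry, which extends to a global isometry $\Phi$ by fact 3. Identify the manifolds through $\Phi$. The analytic quantities $F$ and $Q$ then agree everywhere.

Since $M$ is simply connected, equality of $F$ gives $b'-b=\nabla\psi$ for some function $\psi$. Equality of $Q$ gives

$$0=Q'-Q=e^{-\psi}Le^{\psi}.$$

Thus $e^{\psi(X_t)}$ is a positive local martingale from each starting point, and converges almost surely. A stationary process that converges is constant in time. Since the transition densities are positive, $\psi$ is constant. Hence $b'=b$. ∎

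### A6. Cross coupling between populations

*Proof of Theorem 2.* By Theorem 1 and its proof, both spaces are $\mathbb R^{2n}$ and each $|x_i|^2$ is shared. Lemma 1(d) therefore applies with $Z$ equal to the whole union.

Write $\mathcal E_i=x_i\cdot\nabla_i$. The operators

$$[L,\tfrac12|x_i|^2]=\mathcal E_i+1+x_i\cdot b_i$$

preserve $\mathcal M_Z$. The $\mathcal E_i$ commute with each other. Hence the commutators of these operators are the shared functions

$$C_{ij}=\mathcal E_j(x_i\cdot b_i)-\mathcal E_i(x_j\cdot b_j).$$

We next show that if an analytic function $\psi$ is shared, then so is each of its Taylor components of fixed degrees in $x_1,\dots,x_n$.

By Lemma 1(c), all iterated derivatives of $\psi$ under the $\mathcal E_i$ are shared. Their values at $x$ determine the analytic function

$$(t_1,\dots,t_n)\mapsto\psi(t_1x_1,\dots,t_nx_n)$$

near $(1,\dots,1)$, and hence on $\mathbb R^n$. They therefore determine its Taylor coefficients at zero, which are the components in question. Each component is thus constant on the fibres of a countable list of continuous shared functions. It is a Borel function of that list, because the preimage of a closed set is σ-compact and so has a σ-compact image. It is therefore shared.

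In the first model, write $x_i=(q_i,p_i)$ and absorb the noise scales into $K_{ij}$. Eq. 2 gives

$$C_{ij}=p_i\,\mathcal E_jK_{ij}(x_j)-p_j\,\mathcal E_iK_{ji}(x_i).$$

Suppose that $K_{ij}$ has a nonzero homogeneous term $\kappa$ of odd degree $m\ge3$. The component of $C_{ij}$ of degrees $(1,m)$ in $(x_i,x_j)$ is $m\,p_i\kappa(x_j)$. Moreover,

$$|\nabla(p_i\kappa)|^2=\kappa(x_j)^2+p_i^2|\nabla\kappa(x_j)|^2,$$

whose component of degrees $(0,2m)$ is $\kappa(x_j)^2$. The four functions

$$|x_j|^2,\qquad\kappa(x_j)^2,\qquad|x_i|^2,\qquad p_i\kappa(x_j)$$

are therefore restrictions to the first model of shared analytic functions.

Since $\kappa$ is odd and nonzero, $\kappa^2$ is not radial. So, on a dense open set, the four differentials span the cotangent spaces of both planes. Every population belongs to such a pair. We can thus choose $2n$ shared analytic functions with independent differentials on a dense open set.

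Append the $|x_i|^2$ to this list, and multiply each function by the shared indicator of the unit ball. Lemma 4 gives a Euclidean motion that carries $b$ to $b'$. It preserves each $|x_i|^2$ on an open set, and hence everywhere. It is therefore a product of orthogonal maps $O_i$ of the planes. This proves (a).

For (b), the second derivatives of $b_i$ span the $p_i$-axis in both models, since $\varepsilon g_{ii}\ne0$. Thus $O_i$ preserves this axis. The first component of $b_i$ is $\omega_ip_i$, with $\omega_i>0$. It follows that $\omega_i'=\omega_i$ and $O_i=s_i\,\mathrm{Id}$ for a sign $s_i$.

Comparing the dependence of the second component on $q_j$ gives

$$\frac{\varepsilon'g'_{ij}}{\sigma_i'}\tanh(\sigma_j'q)=s_is_j\,\frac{\varepsilon g_{ij}}{\sigma_i}\tanh(\sigma_jq).$$

For $i=j$, the linear and cubic coefficients give $\sigma_j'=\sigma_j$. The relation between the connections follows. The dependence on $p_i$ then determines $\mu P/\varepsilon$. Finally, $a_i^2/\theta=\alpha_i/\sigma_i^2$. ∎

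### A7. Generic threshold surfaces

*Proof of Theorem 3.* A normal is *non-focal* if $J\ne0$ at its endpoint. Near that endpoint, its length extends to a smooth function, which we call a *branch*. The gradient of a branch is the unit tangent of its normal.

Consider the following condition on $\Sigma$.

**(R)** There are $y_0\in\Sigma$ and a compact interval $I$ such that $J(t,y_0)\ne0$ on $I$. There are also a branch $\ell$, defined near $E(I,y_0)$, and times $t_1,\dots,t_{N-1}\in I$, such that the covectors $d_y[\ell(E(t_j,y))]$ at $y_0$ are independent.

By the implicit function theorem, (R) is open in the $C^2$ topology. It does not involve the drift.

*Density.* Let $x_*$ maximise the distance to $\Sigma$ over the compact set $\bar D$. It has at least two nearest points $y_0\ne y_1$. Otherwise the distance would be differentiable at $x_*$, with a unit gradient.

Non-focality is an open dense condition on the second fundamental form at the foot. Small changes at $y_0$ and $y_1$ that keep the tangent planes therefore make both normals non-focal.

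The direction in which a non-focal normal reaches a fixed point can be changed to any nearby direction by a small perturbation near its foot. To do so, follow the new geodesic back to $\Sigma$, and tilt $\Sigma$ there until the two are orthogonal. We may thus assume that the two normals are not parallel at $x_*$.

Let $\ell$ be the branch from $y_1$, and take a short segment of the first normal through $x_*$. Because the normals are not parallel, distinct points $E(t_j,y_0)$ of this segment have distinct feet for $\ell$, all different from $y_0$. We can tilt $\Sigma$ independently at these feet. The vectors $\nabla\ell(E(t_j,y_0))$ then vary independently over open subsets of the unit sphere.

Since $J(t_j,y_0)\ne0$, each covector in (R) ranges over a set with nonempty interior. The covectors can therefore be made independent. Finally, approximate the resulting smooth hypersurface by an analytic one. This proves density.

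*Uniqueness.* Assume (R), and let $\ell_0$ be the branch defined by $\ell_0(E(t,y))=t$. Then

$$\psi_m:=(\nabla\ell_0\cdot\nabla)^m\ell=\partial_t^m[\ell(E(t,y))].$$

Fix $t\in I$. Suppose a vector in $T_{y_0}\Sigma$ is annihilated by every $d_y\psi_m$ at $(t,y_0)$. By analyticity in $t$, it is annihilated by all the covectors in (R), and so it is zero. Hence $\ell_0$ and some $N-1$ of the $\psi_m$ have independent differentials on an open set.

On a smaller open set, $\ell_0$ and $\ell$ coincide with entries of the ordered list of normal lengths in a large interval $[-r_0,r_0]$. By Lemmas 3 and 1(c), these $N$ functions are restrictions of shared tame functions.

Append the signed distance $d$ to $\Sigma$, set to zero where $|d|>r_0$. It is shared, because its modulus is the smallest absolute normal length and its sign is given by $\chi$. Lemma 4 gives an isometry $\Phi$ that carries $b$ to $b'$ and matches the signed distances on an open set where they are analytic.

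On that set, $\Phi$ also matches the foot maps $x\mapsto\exp_x(-d\,\nabla d)$. It therefore carries an open piece of $\Sigma$ into $\Sigma'$ and preserves the outward normal. Connected compact analytic hypersurfaces that share an open piece coincide. Hence $\Phi(\Sigma)=\Sigma'$ and $\Phi(D)=D'$. ∎
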